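# How Large Must k Be in Top-k Stability Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-k stability selection scores a feature by the average of its k largest selection probabilities over a grid of regularization parameters. It was introduced by Zhou, Sun, Liu, Hu and Ye, who observed that k = 2, 4, 8 improve on the original rule k = 1. Can each further increase of k recover a support that no smaller k recovers, whatever the grid? Where does the improvement stop?

We answer both questions for the Lasso in Gaussian linear models, with the dimension p and the number of subsamples fixed as the sample size grows. Under a nondegeneracy condition, the method can be tuned to be consistent exactly when k reaches a combinatorial invariant of the population path, which we call its level. A finite level is at most $p^{p/2}+1$. Conversely, every integer $k\ge2$ is the level of a model with unit-variance features, only five of them relevant, and $p=(2+o(1))\log k/\log\log k$. The constant 2 is optimal. On this model every smaller k is inconsistent, even if the grid is chosen after seeing the data and the true support. The examples carry over to sparse logistic regression with sufficiently small coefficients.

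## 1 Introduction

Stability selection [11] runs a sparse learner on random half-samples and keeps the features whose selection probability is high at some regularization parameter. Zhou et al. [16] replaced this maximum by the average of the k largest probabilities, arguing that evidence for a feature may be spread over several parameters. They bounded the number of false selections at a fixed threshold. However, raising k can lower the scores of relevant features too, so such a bound does not say whether the two kinds of features become easier to separate.

Other work leaves this question open as well. Shah and Samworth [13] and Melikechi and Miller [12] sharpened false positive bounds, the latter by integrating over the path. Sun and Melikechi [14] studied reproducibility. Faletto and Bien [4] showed how correlated proxies defeat stability selection. For a single Lasso fit, support recovery is governed by the irrepresentable condition [15]. We know of no corresponding criterion for top-k scores, nor of any separation between two values of k that holds for all grids.

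For Gaussian designs of fixed dimension and a fixed number of subsamples, we prove the following.

- **An exact criterion:** On a nondegenerate model, some grid makes top-k stability selection consistent if and only if k is at least the level of the model.
- **A strict hierarchy:** Every level occurs, both among models with five relevant features and among models with covariance arbitrarily close to the identity. Neither sparsity nor good conditioning alone bounds the k that is needed.
- **A sharp limit:** Level k first occurs in dimension $(2+o(1))\log k/\log\log k$. Hence the largest finite level in dimension p is $p^{(1/2+o(1))p}$.

Several ideas come from earlier work. Mairal and Yu [9] used widely separated feature scales to build exponentially long Lasso paths, and Gregor and LeCun [5] viewed soft thresholding as a network unit. We use both devices to control every support on a path. Our upper bound adapts the determinant bound on threshold gate weights [10]. Our lower bound uses ill-conditioned matrices of the kind built by Håstad [6] and Alon and Vũ [1]. These matrices supply one very large number. The additional work is to reach every prescribed integer, and to realize it on a Lasso path, with only $o(p)$ extra features.

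Section 2 gives an example. Section 3 states the results, Section 4 outlines the constructions, and Section 5 concludes. Proofs are in the appendices.

## 2 Motivating Example

Suppose that features 1 and 2 are relevant, and that features a, b, c are irrelevant proxies. Suppose also that at three parameters, every subsample yields the supports
$$\{1,a\},\qquad \{2,b\},\qquad \{1,2,c\}.$$
No support is correct, and the top-1 score ties all five features. The top-2 score is 1 for the relevant features and 1/2 for the others.

This shows that k = 2 beats k = 1 on one grid. To show that k = 2 is necessary, we must also rule out a better choice of parameters anywhere on the path. Our constructions therefore control the whole path.

## 3 Top-k Stability Selection

**3.1 Algorithm** A *model* is a pair $(\Sigma,w)$, with $\Sigma$ a positive definite $p\times p$ matrix and $w\in\mathbb R^p$. The relevant set $S=\{f:w_f\ne0\}$ and its complement $N$ are assumed nonempty. We observe n independent copies of
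$$x\sim\mathcal N(0,\Sigma),\qquad y=w^Tx+\epsilon,$$
where $\epsilon$ is independent centered Gaussian noise of positive variance.

Following Algorithm 1 of [16], fix $\beta\ge1$ and draw $\beta$ independent subsamples of size $m=\lfloor n/2\rfloor$. On each, minimize $\frac1{2m}\sum_i(y_i-u^Tx_i)^2+\lambda\|u\|_1$. Let $\hat\Pi_f^\lambda$ be the fraction of subsamples whose solution uses $f$. For a finite grid $\Lambda\subset(0,\infty)$ with $|\Lambda|\ge k$, the top-k score of $f$ is the mean of the k largest values $\hat\Pi_f^\lambda$, $\lambda\in\Lambda$.

We say that $\Lambda$ *separates* if every relevant feature scores strictly above every irrelevant one. This happens exactly when some threshold returns $S$.

**3.2 Theoretical Analysis** The population path and its residual correlations are
$$w(\lambda)=\arg\min_u\ \tfrac12(u-w)^T\Sigma(u-w)+\lambda\|u\|_1,\qquad c(\lambda)=\Sigma(w-w(\lambda)).$$
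Both are continuous and piecewise linear [3, 9]. Let $A(\lambda)=\{f:w_f(\lambda)\ne0\}$ be the *active* set and $E(\lambda)=\{f:|c_f(\lambda)|=\lambda\}$ the *tight* set, so that $A(\lambda)\subseteq E(\lambda)$.

DEFINITION 1. (LEVEL) *The level of a family of feature sets is the least $k\ge1$ for which some finite list of members, with repetition allowed, contains each relevant feature at least k times and each irrelevant feature at most $k-1$ times. It is $\infty$ if there is no such k. The level of a model is that of $\{A(\lambda):\lambda>0\}$.*

A tight but inactive feature can go either way in a sample. Resolving all such ties favorably or unfavorably gives the sets
$$A^+(\lambda)=(E(\lambda)\cap S)\cup(A(\lambda)\cap N),\qquad A^-(\lambda)=(A(\lambda)\cap S)\cup(E(\lambda)\cap N).$$
We call a model *nondegenerate* if these two families have the same level, which is then the level of the model. This holds under the usual one-at-a-time assumption [3], where ties occur only at knots, one feature at a time. All three families then consist of the supports between the knots.

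THEOREM 3.1. (CONSISTENCY CRITERION) *Fix $\beta$ and a nondegenerate model of level $k^*\le\infty$, and let $n\to\infty$.*

1. *If $k\ge k^*$, some fixed grid separates with probability tending to one.*
2. *If $k<k^*$, the probability that no grid separates has a positive lower limit. It tends to one if grids are restricted to $[\lambda_n,\infty)$, where $\sqrt n\,\lambda_n\to\infty$.*

*For every sufficiently small fixed $\theta>0$, both statements also hold for $\ell_1$-penalized logistic regression with an intercept, when $P(y=1\mid x)=1/(1+e^{-\theta w^Tx})$.*

Part 2 concerns all grids at once, so it covers cross-validation and every other data-dependent choice of grid and threshold. Our main result describes which levels occur.

THEOREM 3.2. (TOP-k HIERARCHY)

1. *A model with p features and finite level k satisfies $k\le p^{p/2}+1$.*
2. *For every $k\ge2$ there is a nondegenerate model of level exactly k, with unit-variance features and $|S|=5$. As $k\to\infty$, its dimension is*
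$$p=(2+o(1))\frac{\log k}{\log\log k}.$$
3. *For every $k\ge2$ and $0<\rho<1$ there is a nondegenerate model of level exactly k, with unit-variance features, $\|\Sigma-I\|\le\rho$ and $p\le(\rho^{-1}\log 2k)^C$. Here C is an absolute constant.*

Part 1 gives $p\ge(2-o(1))\log k/\log\log k$, so the dimension in part 2 is asymptotically optimal.

The examples also constrain weighted averages over the path, the idea behind the scores in [7, 12].

COROLLARY 3.1. *For a model of finite level $k\ge2$ and any probability measure $\pi$ on $(0,\infty)$,*
$$\min_{f\in S}\pi\{\lambda:f\in A(\lambda)\}-\max_{f\in N}\pi\{\lambda:f\in A(\lambda)\}<\frac{p+1}{k-1}.$$

For the models of part 2, some weighting achieves a positive gap, but no weighting achieves more than $p^{-(1/2-o(1))p}$.

## 4 Constructions

**4.1 From Set Families to Lasso Paths** Let $\mathcal F$ be a nonempty family of subsets of $r\ge1$ *targets*. Let $\kappa(\mathcal F)$ be the least $j\ge1$ such that some list of $2j$ members contains each target at most $j-1$ times.

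A *block* is an indexed family $\{F_{u,i}:0\le u<a,\ 0\le i<b\}$ with the following property. For each target $f$, the set $\{(u,i):f\in F_{u,i}\}$ is a product set $U\times I$ or the complement of one. The *cost* of the block is $a+b$. A single set is a block of cost 2.

PROPOSITION 4.1. *Suppose that $\mathcal F$ is a union of blocks of total cost h, and that $\kappa(\mathcal F)<\infty$. There is a nondegenerate unit-variance model of level $\kappa(\mathcal F)+1$ with $|S|=5$ and $p=r+O(h)$. For each $0<\rho<1$, there is also a nondegenerate unit-variance model of this level with $\|\Sigma-I\|\le\rho$ and $p\le((r+h)/\rho)^{O(1)}$.*

In these models two relevant features take turns being absent from the path. During each absence, the targets run through the members of $\mathcal F$.

**4.2 Set Families with a Prescribed Value** It remains to find small families for each value of $\kappa$.

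PROPOSITION 4.2. *For every integer $K\ge0$ there is a family with $\kappa(\mathcal F)=K+1$. As $K\to\infty$, it has $(2+o(1))\log K/\log\log K$ targets and is a union of blocks of total cost $o(\log K/\log\log K)$.*

The family encodes a linear system with 0/1 coefficients, whose solution gives the multiplicities in an optimal list. Most equations amplify the solution. The remaining few adjust its size to exactly K.

## 5 Conclusion

For the Lasso in Gaussian linear models, each increase of k strictly enlarges the class of models that top-k stability selection can recover. In dimension p the finite levels end at $p^{(1/2+o(1))p}$.

These are worst-case results about the score. The designs are adversarial, and we make no claim about the k needed on typical data. The restriction to fixed $\beta$ also matters: with a growing number of resamples and parameters of order $n^{-1/2}$, one can exploit a different mechanism, as the Bolasso does [2]. Randomized base learners [11] and dimensions growing with n are left open.

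## Appendix A: Proof of Theorem 3.1

We begin with a perturbation bound whose error scales with $\lambda$.

LEMMA A.1. *Let H be symmetric with $\|H-\Sigma\|\le\eta$, where $\eta$ is at most half the least eigenvalue of $\Sigma$. Suppose that*
$$\hat c=H(\tilde w-\hat w)\in\lambda\,\partial\|\hat w\|_1,\qquad c=\Sigma(w'-u)\in\lambda\,\partial\|u\|_1.$$
*Then $\|\hat w-u\|+\|\hat c-c\|\le C_\Sigma(\eta\lambda+\|\tilde w-w'\|)$.*

*Proof:* We have $\hat c-c=e-H(\hat w-u)$, where $e=H(\tilde w-w')+(H-\Sigma)\Sigma^{-1}c$. Since $\|c\|_\infty\le\lambda$, the vector $e$ satisfies a bound of the stated form. Monotonicity of the subdifferential gives $(\hat w-u)^TH(\hat w-u)\le e^T(\hat w-u)$. Hence $\|\hat w-u\|$ and $\|\hat c-c\|$ are $O(\|e\|)$. ∎

LEMMA A.2. *Fix $\eta>0$. On each subsample, let $\tilde w$ be the unpenalized estimate and $\hat w$ the penalized one. In the logistic case, take $\theta$ small enough in terms of $\eta$ and the model, divide both estimates by $\theta$, and multiply $\lambda$ by $4/\theta$.*

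1. *With probability tending to one, for all subsamples and all $\lambda$ there is a symmetric H with $\|H-\Sigma\|\le\eta$ and $H(\tilde w-\hat w)\in\lambda\,\partial\|\hat w\|_1$.*
2. *The $\beta$ vectors $\sqrt m(\tilde w-w)$ have a nonsingular joint Gaussian limit.*

*Proof:* For the Lasso, H is the sample Gram matrix.

For logistic regression, we argue before rescaling. Optimality gives $\|\hat w\|_1\le\|\tilde w\|_1$, which is at most $2\theta\|w\|_1$ with probability tending to one. By symmetry of $x$, the best population intercept is zero for every coefficient vector. The uniform law of large numbers thus makes all fitted intercepts tend to zero uniformly.

The same law shows that the sample Hessians on this region are uniformly close to $\frac14\operatorname{diag}(\Sigma,1)$ when $\theta$ is small. Average the Hessian along the segment joining the two fits. The intercept derivative vanishes at both ends, so we may take H to be four times the Schur complement of the intercept entry.

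Both unpenalized estimates are asymptotically linear with nonsingular covariance, and any two subsamples share a fraction $1/2+o_P(1)$ of their points. The central limit theorem gives part 2, with correlation matrix $(I+\mathbf 1\mathbf 1^T)/2$ across subsamples. ∎

**Proof of Theorem 3.1 (Consistency Criterion):** We take $\eta$ small in terms of the model and work on the event in Lemma A.2. The optimality condition gives $\lambda\|\hat w\|_1\le\|H\tilde w\|_\infty\|\hat w\|_1$. So there is a constant $\lambda_1$ beyond which all fits vanish, with probability tending to one.

For part 1, take a list of sets $A^-(\lambda)$ witnessing $k^*$. A small change of $\lambda$ can only enlarge $A(\lambda)$ and shrink $E(\lambda)$, so we may make the parameters distinct. By Lemma A.1 with $w'=w$, each selected set lies between $A(\lambda)$ and $E(\lambda)$ with probability tending to one. Pad the grid with values beyond $\lambda_1$ if needed. Relevant features then score at least $k^*/k$, and irrelevant ones at most $(k^*-1)/k$.

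For part 2, call $\lambda$ *dominated* if there is a $\lambda'$ such that every subsample selects at $\lambda$ all irrelevant features in $A^+(\lambda')$, and no relevant feature outside it.

Suppose that a grid of dominated values separates. Let $n_f$ count the occurrences of $f$ in the corresponding list of sets $A^+(\lambda')$. The score of $f$ is at most $\min(n_f,k)/k$ for $f\in S$, and at least this for $f\in N$. So the list witnesses a level of at most k, a contradiction. It therefore suffices to show that all parameters are dominated.

Values beyond $\lambda_1$ are dominated, since $A^+(\lambda')$ is empty for large $\lambda'$. Choose $\lambda_0>0$ such that $w(\lambda)=w+\lambda d$ on $(0,2\lambda_0]$, with all of $S$ active there.

Each $\lambda'\in[\lambda_0,\lambda_1]$ has a neighborhood on which $|w_f(\lambda)|$ for $f\in A(\lambda')$, and $\lambda-|c_f(\lambda)|$ for $f\notin E(\lambda')$, are bounded away from zero. A finite subcover and Lemma A.1 show that all of $[\lambda_0,\lambda_1]$ is dominated with probability tending to one.

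Finally, let $0<\lambda\le\lambda_0$ and $0\le\mu\le\lambda_0$. The pair $w'=w+\mu d$, $u=w(\lambda+\mu)$ satisfies the hypothesis of Lemma A.1, because $\Sigma(w'-u)=\frac{\lambda}{\lambda+\mu}c(\lambda+\mu)$. Suppose that
$$\|\tilde w-w-\mu d\|\le\eta(\lambda+\mu)\quad\text{on every subsample.}\tag{A.1}$$
Each irrelevant $f$ with $d_f\ne0$ then has $|\hat w_f|\ge(\lambda+\mu)(|d_f|-2C_\Sigma\eta)>0$. So $\lambda$ is dominated, with $\lambda'=\lambda_0$.

With $\mu=m^{-1/2}$, condition (A.1) holds for all $\lambda$ whenever every vector $\sqrt m(\tilde w-w)$ is within $\eta$ of $d$. This event has positive limiting probability by Lemma A.2. With $\mu=0$, condition (A.1) holds for all $\lambda\ge\lambda_n$ with probability tending to one. ∎

## Appendix B: Proof of Proposition 4.1

Write $\operatorname{soft}(z,\lambda)=\operatorname{sign}(z)(|z|-\lambda)_+$. A *network* has units $j$ in layers $\ell(j)\in\{0,\dots,5\}$, biases $\omega_j$, and weights $W_{ji}$ that vanish unless $\ell(i)<\ell(j)$. At parameter $\lambda$ it computes
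$$z_j=\omega_j+\sum_iW_{ji}q_i,\qquad q_j=\omega_j-\operatorname{soft}(z_j,\lambda).$$

LEMMA B.1. *Let $\Gamma=1+\sum|W_{ji}|$, $0<\delta<1$ and $T\ge2\Gamma^{11}/\delta$. Set*
$$\Sigma_{jj}=T^{\ell(j)},\qquad \Sigma_{ij}=\Sigma_{ji}=W_{ji}T^{\ell(i)}\ \text{ if }\ell(i)<\ell(j),\qquad w_j=\omega_jT^{-\ell(j)},$$
*with all other entries zero. The correlation matrix of $\Sigma$ is within $\Gamma/\sqrt T<1$ of I in operator norm. For every $\lambda$, feature $j$ is active if $|z_j|>(1+\delta)\lambda$, and is not tight if $|z_j|<(1-\delta)\lambda$.*

*Proof:* The first claim follows by summing absolute values along rows.

Put $a_j=T^{\ell(j)}w_j(\lambda)$ and $\bar q_j=\omega_j-a_j$. Then
$$c_j(\lambda)=\bar q_j+\sum_iW_{ji}\bar q_i+e_j,\qquad e_j=\sum_lW_{lj}T^{\ell(j)-\ell(l)}\bar q_l .$$
Since $|c_j|\le\lambda$, induction over layers gives $\|\bar q\|_\infty\le\Gamma^5(\lambda+\|e\|_\infty)$. Also $\|e\|_\infty\le\Gamma\|\bar q\|_\infty/T$, and hence $\|e\|_\infty\le2\Gamma^6\lambda/T$.

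The optimality conditions say that $a_j=\operatorname{soft}(\bar z_j,\lambda)$, where $\bar z_j=a_j+c_j=\omega_j+\sum_iW_{ji}\bar q_i+e_j$. So $j$ is active when $|\bar z_j|>\lambda$, and is tight only when $|\bar z_j|\ge\lambda$. As soft thresholding is 1-Lipschitz, a second induction gives $|\bar z_j-z_j|\le\Gamma^5\|e\|_\infty\le\delta\lambda$. ∎

Next we run through $\mathcal F$ using few units. A *rectifier* outputs $\xi_+$, where its input $\xi$ is an affine function of a variable $t$ and of earlier outputs.

LEMMA B.2. *There are $O(h)$ rectifiers in three layers, and an affine function $\Psi_f(t)$ of their outputs for each target $f$, with the following properties.*

1. *All $\Psi_f$ vanish for $t\notin(1/4,1/2)$.*
2. *The interval $[1/4,1/2]$ is divided into subintervals labeled by the members of $\mathcal F$, and every member occurs. On a subinterval labeled F, we have $\Psi_f\ge0$ for $f\in F$. At its midpoint, $\Psi_f\in\{-1,-3\}$ for $f\notin F$.*
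3. *At $t=0$, every rectifier has input at most $-1/2$.*

*All coefficients, and all inputs for $t\in[0,2]$, are bounded by a polynomial in h.*

*Proof:* Let $Z\le h^2$ be the total number of indexed members. Give the blocks consecutive intervals in the variable $Z(4t-1)\in[0,Z]$. For a block of shape $a\times b$, shift this variable to $\tau$ so that its interval is $[0,ab]$.

A combination of the rectifiers $(\tau-ub)_+$, $0\le u\le a$, gives a function $s(\tau)$ that vanishes for $\tau\le0$, crosses $[0,b]$ alternately up and down $a$ times at unit speed, and is then constant. Define
$$P_i=2(s-i)_+-4(s-i-\tfrac12)_++2(s-i-1)_+,\qquad \varphi=\sum_{i=0}^{b-1}P_i,$$
$$Q_u=\bigl(\varphi-2\operatorname{dist}(\tau,[ub,(u+1)b])\bigr)_+ .$$
Here $s_+=s$ needs no rectifier, and the distance equals $ub-\tau+(\tau-ub)_++(\tau-(u+1)b)_+$. We have used $O(a+b)$ rectifiers. Property 3 holds because $\tau\le-1$ at $t=0$.

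The function $\varphi$ is 2-Lipschitz in $\tau$. It vanishes at integers and outside $[0,ab]$, and equals 1 at the half-integers inside. On each unit interval, one $P_i$ and one $Q_u$ equal $\varphi$ and the others vanish. Each pair $(u,i)$ occurs once, and we label its interval $F_{u,i}$.

Let the block contribute
$$\pm\Bigl(2\sum_{u\in U}Q_u+2\sum_{i\in I}P_i-3\varphi\Bigr)$$
to $\Psi_f$. We take the plus sign if $f\in F_{u,i}$ exactly on $U\times I$, and the minus sign if this holds exactly on the complement. The contribution is $\varphi$ or $3\varphi$ when $f\in F_{u,i}$, and $-\varphi$ or $-3\varphi$ otherwise. ∎

**Proof of Proposition 4.1:** We build a network, compute the level of its model, and then normalize the variances.

*The network.* Only units 0, 1 and 2 have nonzero bias. Their inputs are
$$z_0=4,\qquad z_1=1,\qquad z_2=1-4q_1=1-4\min(\lambda,1).$$
For $\lambda\le4$ we have $q_0=\lambda$. On this range define
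$$t_1=\frac{q_0-q_1}{\lambda}=\Bigl(1-\frac1\lambda\Bigr)_+,\qquad
t_2=\frac{q_0+q_2-4q_1}{\lambda}=\begin{cases}2,&\lambda\le1/5,\\ 1/\lambda-3,&1/5\le\lambda\le1/3,\\ 0,&1/3\le\lambda\le3,\\ 1-3/\lambda,&3\le\lambda\le4.\end{cases}$$
Thus $t_1\in(1/4,1/2)$ exactly on $I_1=(4/3,2)$, and $t_2\in(1/4,1/2)$ exactly on $I_2=(2/7,4/13)$.

Take one copy of the rectifiers of Lemma B.2 for each of $t_1$ and $t_2$. Add to the first copy a *guard* rectifier with input $8t_1-1$. Choose $\varepsilon\le1/4$, inverse polynomial in h, so that all inputs satisfy $\varepsilon|\xi|\le1$.

Represent each rectifier by a unit with $z=\lambda(1+\varepsilon\xi)$, so that its output is $q=-\varepsilon\lambda\xi_+$. Represent each target by a unit with
$$z_f=\lambda\Bigl(\tfrac98+\tfrac14\Psi_f(t_1)+\tfrac14\Psi_f(t_2)\Bigr).$$
By induction, for $\lambda\le4$ these inputs are fixed linear combinations of earlier outputs $q_i$. They therefore define a network with layers $0,\dots,5$, and $\Gamma$ is polynomial in $r+h$.

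Apply Lemma B.1 with $\delta=\varepsilon/4$ and an integer T. The relevant features are 0, 1 and 2. Write $\kappa=\kappa(\mathcal F)$.

*The level of $\{A^-(\lambda)\}$ is at most $\kappa+1$.* Take $2\kappa$ members containing each target at most $\kappa-1$ times. For $\kappa$ of them, choose the parameter in $I_1$ at which $t_1$ is the corresponding midpoint. Treat the others likewise in $I_2$, and add $\lambda=1/2$. We count occurrences in the resulting list.

- Feature 0 is active at all these parameters.
- Feature 2 is active on $I_1$ and at $1/2$. Feature 1 is active on $I_2$ and at $1/2$. Each therefore occurs at least $\kappa+1$ times.
- A target is not tight at a midpoint whose member omits it, since $z_f/\lambda\in\{7/8,3/8\}$ there. It occurs at most $\kappa$ times.
- A rectifier of copy $i$ is not tight when $t_i=0$, which holds at all chosen parameters outside $I_i$. It occurs at most $\kappa$ times.

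*The level of $\{A^+(\lambda)\}$ is at least $\kappa+1$.* There are four kinds of sets.

- For $\lambda\in I_1$, the set omits feature 1, and contains the guard and a member of $\mathcal F$.
- For $\lambda\in I_2$, it omits feature 2 and contains a member of $\mathcal F$.
- For any other $\lambda\le4$, it contains all targets.
- For $\lambda>4$, it omits features 1 and 2.

Let a list witnessing level k have $n_1,n_2,n_3$ sets of the first three kinds. Features 1 and 2 give $n_1,n_2\ge k-n_3$. The guard gives $n_1\le k-1$, and the targets give $n_3\le k-1$. Hence $j=k-n_3$ lies in $[1,k-1]$.

Choose $j$ sets of each of the first two kinds. They supply $2j$ members of $\mathcal F$ containing each target at most $k-1-n_3=j-1$ times. So $\kappa\le j\le k-1$. The model is therefore nondegenerate, of level $\kappa+1$.

*Unit variances with five relevant features.* Replace $\Sigma$ by $T^{-5}\Sigma$, which only rescales $\lambda$. Put $\alpha_j=(1-\Sigma_{jj})^{1/2}$, and let $\zeta_1,\zeta_2$ be new independent standard normal variables. Use the features
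$$x_j+\alpha_j\zeta_2,\qquad x_\pm=(\zeta_1\pm\zeta_2)/\sqrt2,$$
and the regression function $w^Tx+\Theta\zeta_1$, with $\Theta$ large. The new covariance is positive definite, and the relevant features are $0,1,2,+,-$.

The new path consists of $w(\lambda)$ together with
$$w_\pm(\lambda)=(\Theta/\sqrt2-\lambda)_+\mp\alpha^Tw(\lambda)/\sqrt2 .$$
Indeed, the noiseless residual is $(w-w(\lambda))^Tx+\min(\Theta,\sqrt2\lambda)\zeta_1$, so the old residual correlations are unchanged and the optimality conditions hold. For large $\Theta$, both new coefficients are positive whenever an old feature is tight. The levels of both families are thus unchanged.

*Nearly orthogonal features.* Start again from $T^{-5}\Sigma$, now also with $T\ge\Gamma^2/\rho^2$. Replace feature $j$ by $R_j=T^{5-\ell(j)}$ mutually uncorrelated unit-variance copies, each with coefficient $w_j/R_j$. Copies of different features keep the covariance of the originals.

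The distance of the new covariance from I equals that of the old correlation matrix, so it is at most $\rho$. Giving each copy the coefficient $w_j(\lambda)/R_j$ reproduces the residual correlation $c_j(\lambda)$. Hence a copy is active, or tight, exactly when its original is, and the levels are unchanged. The dimension grows by a factor of at most $T^5$. ∎

## Appendix C: Proof of Proposition 4.2

The first lemma is a variant of the construction in [1, 6]. We include its proof because we need an integral inverse.

LEMMA C.1. *For $b=2^d$ there is a $b\times b$ matrix $B_0$ with 0/1 entries and integral inverse, such that the largest absolute entry of $B_0^{-1}$ is $\chi=b^{(1/2+o(1))b}$.*

*Proof:* Assume $d\ge4$. List the subsets $\alpha_1,\dots,\alpha_b$ of $\{1,\dots,d\}$ by nondecreasing size, so that $|\alpha_{i-1}\setminus\alpha_i|\le1$. To do so, use a revolving-door order [8] within each size, relabeled to start at a superset of the preceding set. Let $i_0$ index the first set of size 4.

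For $x\in\{0,1\}^d$, write $x^\alpha=\prod_{l\in\alpha}x_l$. Put $B_0(i,x)=x^{\alpha_i}$ for $i\le i_0$. For $i>i_0$, put $\gamma=\alpha_{i-1}\cap\alpha_i$ and
$$B_0(i,x)=x^{\alpha_i}+\tfrac12\,x^{\alpha_{i-1}\setminus\gamma}\Bigl(1-\prod_{l\in\gamma}(2x_l-1)\Bigr).$$
Both terms are 0 or 1, and the second vanishes when the first is 1.

The second term has integer coefficients. Its coefficient at $x^{\alpha_{i-1}}$ is $-2^{|\gamma|-1}$. Its other monomials come earlier in the list, with coefficients of size at most $2^{|\gamma|-2}$. Thus $B_0$ is a product of two integer unitriangular matrices, the second being $(x^{\alpha_i})$, and its inverse is integral.

Solve $B_0v=e_{i_0}$, and put $u_i=\sum_xx^{\alpha_i}v_x$. Then $u_i=0$ for $i<i_0$, and $u_{i_0}=1$. For $i>i_0$ we have $|\gamma|\ge|\alpha_{i-1}|-1\ge3$, so by induction
$$|u_i|\ge2^{|\gamma|-1}|u_{i-1}|-2^{|\gamma|-2}\sum_{l<i-1}|u_l|\ge2^{|\gamma|-2}|u_{i-1}|\ge2|u_{i-1}|.$$
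Hence $\log_2|u_b|\ge\sum_{i=i_0}^{b-1}(|\alpha_i|-3)\ge b(d/2-3)-d$. Now $u_b=v_{(1,\dots,1)}$ is an entry of $B_0^{-1}$, and Hadamard's inequality gives $\chi\le b^{b/2}$. ∎

LEMMA C.2. *Let B be a nonsingular $r\times r$ matrix with 0/1 entries, and let $g\in\{0,\pm1\}^r$. Suppose that $v^*=2B^{-1}g$ is integral with nonnegative sum. Let J index all its positive entries and none of its negative entries. Put*
$$K=\sum_{t\in J}v_t^*,\qquad \nu=B^{-T}\mathbf 1_J,\qquad \nu_0=1-\sum_{f=1}^r\nu_f,\qquad g_0=0.$$
*Assume that $g_f\nu_f\ge0$ for all f, and that $\sum_{f\ge0:\,g_f=0}|\nu_f|\le K/2$. Then there is a family on $r+2$ targets with $\kappa=K+1$.*

*Proof:* Border B with a zero row and a zero column, both indexed by 0. Choose signs $\sigma_f$ with $\sigma_f\nu_f=|\nu_f|$, taking $\sigma_f=g_f$ when $g_f\ne0$.

The targets are $0',0,1,\dots,r$. For $0\le t\le r$, define a sign vector by $\phi_t(f)=\sigma_f(2B_{ft}-1)$ and $\phi_t(0')=-\phi_t(0)$. Let $\phi_*$ equal $-1$ where $g_f\ne0$, and $+1$ elsewhere. Identify each sign vector with the set on which it is negative, and let $\mathcal F$ consist of $\phi_*$ and all $\pm\phi_t$.

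A list of $2j$ members contains each target at most $j-1$ times exactly when its vector sum is at least 2 in every coordinate. Let such a list use $\phi_*$ exactly $n_*$ times, and let $v_t$ be the net multiplicity of $\phi_t$. Adding coordinates $0$ and $0'$ gives $n_*\ge2$.

Put $\psi_f=2(Bv)_f-\sum_{t\ge0}v_t$. The constraints give $\sigma_f\psi_f\ge2+n_*$ when $g_f\ne0$, and $\sigma_f\psi_f\ge2-n_*$ otherwise. Also $\sum_{g_f\ne0}|\nu_f|=\nu^Tg=K/2$. Therefore
$$\sum_{t\ge0}|v_t|\ \ge\ 2\sum_{t\in J}v_t-\sum_{t\ge0}v_t\ =\ \sum_{f\ge0}\nu_f\psi_f\ \ge\ (n_*+2)\frac K2-(n_*-2)\frac K2\ =\ 2K.$$
So the list has at least $2K+2$ members.

For equality, take $n_*=2$, $v_t=v_t^*$ for $t\ge1$, and $v_0=-\sum_tv_t^*$. Then $\psi_f=4g_f$, so every coordinate sums to 2. The length of the list is $2+\|v^*\|_1+\sum_tv_t^*=2K+2$. ∎

**Proof of Proposition 4.2:** For any $K\ge0$, take the arcs of length K in a cycle of $2K+2$ targets. In a list of $2j$ arcs, the average target occurs $j-j/(K+1)$ times, which forces $j\ge K+1$. The list of all $2K+2$ arcs attains this bound. It remains to find smaller families when K is large.

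*Parameters.* Let $L=\log K$, and let b be a power of two within a factor of 2 of $L/(\log L)^3$. Take $B_0$ and $\chi$ from Lemma C.1, with $|(B_0^{-1})_{ij}|=\chi$. Let M be the largest integer with $144b^2\chi^M\le K$, and let R be the least integer with $2^R>24b\chi$. Then
$$Mb=(2+o(1))\frac L{\log L},\qquad M\asymp(\log L)^2,\qquad R=O\Bigl(\frac L{(\log L)^2}\Bigr).\tag{C.1}$$

*The system.* We build $Bv=2g$ in six steps. Setting a new variable to minus a sum of distinct earlier variables adds one equation with 0/1 coefficients. Only step 1 has nonzero right-hand sides.

1. Introduce $z_l=2$ and $z_l'=-2$ for $1\le l\le6b$.
2. Introduce $Z_1=-\sum z_l$, $Z_2=-\sum z_l'$, $Z_3=-Z_2$, and $X_1=-Z_1-Z_3=24b$.
3. Introduce $X_0,a,a'$ by $X_0+a=X_0+a'=a+a'+z_1=0$. This gives $X_0=1$ and two copies of $-X_0$.
4. In round $u=1,\dots,M$, introduce two copies of $-X_u$, and b variables $v^{(u)}$ with $B_0v^{(u)}+(\pm X_u)e_j=0$. Use $X_u$ or one of its negative copies, whichever makes $v_i^{(u)}=\chi X_u$. Call this coordinate $X_{u+1}$.
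5. Introduce two copies of $-X_{M+1}$, and then $3b$ copies of $X_{M+1}$.
6. For $l=1,\dots,R$, introduce $Y_l$ as minus the sum of a chosen set of the negative copies of $X_0,\dots,X_{M+1}$. When $l>1$, include in this sum two new copies of $-Y_{l-1}$.

The matrix is block triangular and nonsingular, and the solution is integral. Its order is $r=Mb+O(b+M+R)$. Let J index the positive variables together with all the $Y_l$.

The variables have nonnegative sum. Steps 1–3 contribute $12b-1$, step 4 contributes at least $-2(b+1)X_{M+1}$, and step 5 contributes $(3b-2)X_{M+1}$. Step 6 contributes a nonnegative amount, since $Y_l\ge2Y_{l-1}\ge0$.

*Reaching K exactly.* The positive variables in steps 1–5 have sum $K_0\le6bX_{M+1}\le K$. By the choice of M and R, we have $K<(2^R-1)X_{M+1}$.

Choosing one copy of $-X_u$ in the definition of $Y_l$ adds $(2^{R-l+1}-1)X_u$ to $\sum_lY_l$. So the available increments are $(2^s-1)X_u$ for $1\le s\le R$ and $0\le u\le M+1$, each usable twice.

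The least increment is 1. Since $X_{u+1}\le(2^R-1)X_u$, consecutive distinct increments have ratio at most 3. By induction, each increment is at most one more than twice the sum of the smaller ones. Their sums therefore include every integer from zero to the total. We choose the sets in step 6 so that $\sum_lY_l=K-K_0$.

*The conditions on $\nu$.* The number $\nu_f$ is the change in $\sum_{t\in J}v_t$ when the right-hand side of equation $f$ increases by one. Put $\Delta=2^{R+2}$. A unit change in one negative copy of an $X_u$ changes $\sum_lY_l$ directly by at most $\Delta/2$.

For $u\ge1$, the variables in rounds $u,\dots,M$ of step 4 and in step 5 are fixed multiples of $X_u$. Let $K_u\in[0,K]$ be their contribution to K, directly and through step 6. A unit change in $X_u$ changes this contribution by $K_u/X_u$. This gives the following bounds.

- In step 1, $|\nu_f-g_fK_1/X_1|\le\Delta$.
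- In step 2, $|\nu_f|\le K/X_1+\Delta$.
- In round $u$ of step 4, each coordinate of $v^{(u)}$ changes by at most $\chi$. Hence $|\nu_f|\le\chi K/X_{u+1}+b\chi+\Delta/2\le K/X_u+\Delta$.
- In steps 3, 5 and 6, $|\nu_f|\le\Delta$.

For large K we have $K_1/X_1\ge\chi^M\ge\Delta$, so $g_f\nu_f\ge0$. Over steps 2–6,
$$\sum|\nu_f|\le\frac{(4+2(b+2))K}{24b}+r\Delta\le\frac K8+r\Delta.$$
The main terms from step 1 cancel in $\nu_0$, so $|\nu_0|\le1+K/8+2r\Delta$. By (C.1), $r\Delta=o(K)$. Thus Lemma C.2 applies and gives $\kappa(\mathcal F)=K+1$.

*The cost.* Consider the $M(b-1)$ coordinates of the vectors $v^{(u)}$ other than the $X_{u+1}$. Each occurs only in the equations of its own round. On these columns, the support of every row of B is therefore empty or of the form $\{u\}\times I$.

The corresponding members $\phi_t$ form one block of shape $M\times(b-1)$, and the members $-\phi_t$ form another. We treat each of the remaining $O(b+M+R)$ members as its own block. By (C.1), the number of targets and the total cost are as claimed. ∎

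## Appendix D: Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2 (Top-k Hierarchy):** Parts 2 and 3 follow from Propositions 4.1 and 4.2 with $K=k-2$.

For part 1, assign a variable $x_A\ge0$ to each support A on the path, and take one more variable $\vartheta\ge0$. Impose the p constraints
$$\sum_{A\ni f}x_A\ge\vartheta+1\quad(f\in S),\qquad \sum_{A\ni f}x_A\le\vartheta\quad(f\in N).$$
If the level is finite, this polyhedron is nonempty and has a vertex. The nonzero coordinates of the vertex solve a nonsingular system of order at most p, whose coefficients and right-hand sides lie in $\{0,\pm1\}$.

Let $D\ge1$ be the absolute determinant of that system. By Cramer's rule, all $Dx_A$ and $D\vartheta$ are integers. By Hadamard's inequality, $D\vartheta\le p^{p/2}$. The list with multiplicities $Dx_A$ witnesses a level of at most $D\vartheta+1$. ∎

**Proof of Corollary 3.1:** Suppose that the gap is at least $(p+1)/(k-1)$. By Carathéodory's theorem, the vector of weighted scores is a convex combination of the indicators of at most $p+1$ supports, with weights $\pi_A$.

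List each of these supports $\lfloor(k-1)\pi_A\rfloor$ times. Rounding lowers each count by less than $p+1$, so every relevant feature occurs more often than every irrelevant one. The list has at most $k-1$ members. The level is then at most $k-1$, a contradiction. ∎
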